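# ALMOST LINEAR ERROR GROWTH FOR KdV SOLITON GASES FORECAST FROM A FIXED GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately a multi-soliton solution of the Korteweg–de Vries equation can be forecast from its initial values on a grid. We prove that if two multi-solitons with bounded speeds differ by at most $\delta$ on one fixed grid at time zero, then they differ by at most $C\delta\,(2+|t|)\log^3(2+|t|)$ everywhere at time $t$. The constant and the mesh depend only on the speed bound. There is no condition on $\delta$, on the numbers of solitons, or on the separation of their speeds and positions. The estimate therefore extends to soliton gases of any density. The rate is optimal up to the logarithm. As an application, we bound the forecasting error of exact observation guidance for every prior on these solutions.

## 1 INTRODUCTION

### 1.1 GENERATIVE FORECASTING OF SOLITONS

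Anonymous (2026) uses energy-guided Functional Flow Matching to generate solutions of the Korteweg–de Vries equation (KdV) with up to three solitons. A forecast is obtained by tilting the data law toward observed initial values. The theory in that work is set in function space, whereas the observations lie on a grid and the time horizon is fixed. The passage from grid to continuum and the treatment of long horizons are left open.

Both issues depend on a question about the equation itself. If two solutions nearly agree on the initial grid, for how long do they stay close? The energy method gives an $L^2$ amplification factor $e^{Ct}$. With this bound, an initial accuracy $\delta$ is useful only up to times of order $\log(1/\delta)$.

### 1.2 STABILITY OF MULTI-SOLITONS

Much more is known when the number of solitons and their speeds are fixed. Orbital stability was proved in $H^N$ by Maddocks & Sachs (1993), in $H^1$ by Martel et al. (2002), in $L^2$ by Alejo et al. (2013), and in $H^{-1}$ by Killip & Vişan (2022). The linearized equation was solved through squared eigenfunctions by Sachs (1983), with further estimates by Hărăguş-Courcelle & Sattinger (1998). The constants in these works depend on the number of solitons and on their speeds.

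### 1.3 SOLITON GASES

In a soliton gas (Zakharov, 1971) the collisions never end, so a fixed loss per collision would again give exponential growth. Lundina (1985) and Marchenko (1991) proved that multi-solitons with bounded speeds form a precompact family, which gives a precise meaning to such gases. Doyon (2026) locates individual solitons in a KdV gas under spectral and density assumptions. For the Toda lattice, Aggarwal (2025) follows quasiparticles in thermal equilibrium. Islambekov et al. (2012) bound the sensitivity of arbitrary bounded Toda solutions, but their estimate grows exponentially inside the light cone. We know of no earlier subexponential bound on the separation of KdV multi-solitons that is uniform in the number of solitons.

### 1.4 CONTRIBUTIONS

First, we prove that the KdV flow is globally Lipschitz in the supremum norm on all multi-solitons and soliton gases with bounded speeds. The Lipschitz constant is almost linear in time. Second, we show that the initial distance need only be measured on one fixed grid. Third, we deduce a forecasting guarantee for exact observation guidance that is independent of the prior.

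## 2 METHOD

### 2.1 KORTEWEG–DE VRIES EQUATION

We write KdV as
$$\partial_tV+6V\partial_xV+\partial_x^3V=0.\tag{1}$$
The function $u=3V$ solves the equation used by Anonymous (2026). For distinct $\kappa_1,\dots,\kappa_N>0$ and real $x_1,\dots,x_N$, the $N$-soliton with speeds $4\kappa_j^2$ is
$$V=2\partial_x^2\log\det\Big(\delta_{jk}+\frac{e^{-\xi_j-\xi_k}}{\kappa_j+\kappa_k}\Big),\qquad \xi_j=\kappa_j(x-x_j-4\kappa_j^2t).$$

Let $\mathcal S$ be the set of all these solutions with $N\ge0$ arbitrary and all $\kappa_j\le1$. Their speeds are at most $4$, as in the datasets of Anonymous (2026). Any other speed bound reduces to this one by scaling.

Let $\mathcal G$ be the closure of $\mathcal S$ under locally uniform convergence on $\mathbb R^2$. We call its elements *soliton gases*. They are smooth solutions of (1) with $0\le V\le2$ (Appendix A), and they need not decay.

### 2.2 THE FORECASTING BOUND

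Set
$$\Lambda(t)=(2+|t|)\log^3(2+|t|).$$

**Theorem 1 (Almost linear error growth).** *There are absolute constants $h_0,C>0$ such that, for all $V_1,V_2\in\mathcal G$, $0<h\le h_0$ and $t\in\mathbb R$,*
$$\sup_{x\in\mathbb R}|V_1(x,t)-V_2(x,t)|\le C\Lambda(t)\,\sup_{k\in\mathbb Z}|V_1(kh,0)-V_2(kh,0)|.\tag{2}$$
*The estimate also has a local form. There is an absolute constant $C_0$, and for each integer $d\ge1$ there are $h_d,C_d>0$, such that for $0<h\le h_d$,*
$$|V_1(x,t)-V_2(x,t)|\le C_d\Lambda(t)\,\sup_{k\in\mathbb Z}\,\omega(kh)\,|V_1(kh,0)-V_2(kh,0)|,\tag{3}$$
*where $\omega(y)=\big(1+(|y-x|-C_0(2+|t|))_+\big)^{-d}$.*

An initial accuracy $\delta$ is therefore useful up to times of order $\delta^{-1}\log^{-3}(1/\delta)$.

**Optimality.** For $t\ge2$, take the solitons $2\kappa^2\operatorname{sech}^2(\kappa(x-4\kappa^2t))$ with $\kappa=1$ and $\kappa=1-1/t$. Their initial distance is $O(1/t)$. At the point $(4t,t)$ the first equals $2$, and the second is at most $2\operatorname{sech}^23<1$. Hence $\Lambda(t)$ cannot be replaced by any $o(t)$.

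The proof does not give a useful value of $h_0$. If the data are measured in $\ell^2$, the KdV energy gives an explicit mesh.

**Proposition 2 (An explicit mesh).** *Let $V_1,V_2\in\mathcal S$, $w=V_1-V_2$ and $0<h<\pi/\sqrt{12}$. Then $\|\partial_xw\|_{L^2}\le\sqrt{12}\,\|w\|_{L^2}$ at each time, and*
$$\sup_x|w(x,t)|\le\frac{C\Lambda(t)}{1-\sqrt{12}\,h/\pi}\Big(h\sum_{k\in\mathbb Z}w(kh,0)^2\Big)^{1/2}.$$

The threshold is about $0.907$. The coarsest spatial mesh in Anonymous (2026) is about $0.48$.

### 2.3 SPECTRAL CHARACTERISTICS

We outline the proof of Theorem 1. For a nonreal energy $z$, the Lax pair has solutions $f_\pm$ that decay at $\pm\infty$. We consider the curve in space–time on which
$$\int_{-\infty}^x|f_-|^2=\int_x^\infty|f_+|^2,$$
and call it a *spectral characteristic*. Transfer matrices along general curves grow exponentially. Along this curve, an algebraic cancellation shows that changing $z$ by $O(1/t)$ changes the transfer matrix by a bounded factor in the basis $f_\pm$ (Appendix C).

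We then fix $(x,t)$ and compare the two solutions, at each energy, along the characteristic of the first. The quotient of their transfer matrices solves a $\bar\partial$-problem in $z$. Its coefficient involves the second solution only through the initial difference. We reduce this problem to a scalar integral equation, whose operator is bounded using Herglotz functions (Appendix D).

Several ingredients are classical. The identities for the Weyl functions are those used by Kotani (1984). Non-analytic deformations of Riemann–Hilbert problems were developed by McLaughlin & Miller (2006). The scalar kernel is of the type introduced by Its et al. (1990).

## 3 ENERGY-GUIDED FORECASTING

Let $\nu$ be any Borel probability measure on $\mathcal G$. Let $\mathcal OV\in\mathbb R^m$ list the values $V(kh,0)$ with $|kh|\le L$. Given a true solution $V_*$, exact observation guidance in the sense of Anonymous (2026) targets the measure
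$$\mathrm d\nu'(V)\propto\exp\big(-\lambda|\mathcal OV-\mathcal OV_*|^2\big)\,\mathrm d\nu(V),\qquad\lambda>0.$$

**Corollary 3.** *Let $h\le h_d$ and $t_*,\ell\ge0$, and let*
$$\Omega=\{(x,t):|t|\le t_*,\ |x|\le L-C_0(2+t_*)-\ell\}.$$
*Draw $V_*\sim\nu$ and then $V\sim\nu'$. With a constant $C$ depending only on $d$,*
$$\Big(\mathbb E\sup_\Omega|V-V_*|^2\Big)^{1/2}\le C\Lambda(t_*)\Big(\sqrt{m/\lambda}+(1+\ell)^{-d}\Big).$$

*Proof.* Put $X=\sqrt\lambda\,\mathcal OV_*$ and $X'=\sqrt\lambda\,\mathcal OV$, and let $\sigma$ be the law of $X$. Tile $\mathbb R^m$ by unit cubes $Q$. For $a\in Q$, the normalizing factor $\int e^{-|a-b|^2}\mathrm d\sigma(b)$ is at least $e^{-m}\sigma(Q)$. Integrating first in $a$ gives
$$\mathbb E\,e^{|X-X'|^2/2}\le e^m\sup_b\sum_Q\sup_{a\in Q}e^{-|a-b|^2/2}\le C^m.$$
By Jensen's inequality, $\mathbb E|\mathcal OV-\mathcal OV_*|^2\le Cm/\lambda$. Now apply (3). For $(x,t)\in\Omega$, each unobserved node contributes at most $2(1+\ell)^{-d}$ to the supremum. ∎

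## 4 CONCLUSIONS

A KdV soliton gas with bounded speeds is determined by its initial values on one fixed grid. Errors in these values grow no faster than they do for a single soliton, up to a logarithmic factor. Neither the mesh nor the amplification factor deteriorates as solitons are added.

## 5 LIMITATIONS

We do not know whether any logarithm is necessary in (2), and we do not claim that the mesh in Proposition 2 is optimal. Both solutions must belong to $\mathcal G$, so perturbations containing radiation are not covered. Corollary 3 concerns the exact tilted measure. It does not bound the additional errors of a trained network or of approximate guidance.

# APPENDIX

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute, except that they may depend on $d$ in Appendices B and D.2. A prime denotes $\partial_x$. We write $e_1,e_2$ for the standard basis of $\mathbb C^2$ and set $W(\xi,\chi)=\xi_1\chi_2-\xi_2\chi_1$. A *Herglotz function* is a holomorphic map of the upper half-plane into itself.

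## A BACKGROUND

### A.1 THE LAX SYSTEM

Equation (1) is the compatibility condition for $\partial_x\mathbf f=\mathsf U\mathbf f$ and $\partial_t\mathbf f=\mathsf P\mathbf f$, where $\mathbf f=(f,f')^\top$ and
$$\mathsf U=\begin{pmatrix}0&1\\-V-z&0\end{pmatrix},\qquad
\mathsf P=\begin{pmatrix}V'&4z-2V\\V''-4z^2-2Vz+2V^2&-V'\end{pmatrix}.\tag{4}$$

We use the following classical facts about multi-solitons (Gardner et al., 1974; Deift & Trubowitz, 1979). The operator $-\partial_x^2-V$ has eigenvalues $-\kappa_j^2$, with real $L^2$-normalized eigenfunctions $\psi_j$. Let $z=-s^2$ with $\operatorname{Re}s>0$, and suppose that $z$ is not an eigenvalue. Then (4) has solutions $\mathbf f_\pm$ that decay exponentially as $x\to\pm\infty$. We normalize them by $W(\mathbf f_+,\mathbf f_-)=1$. They satisfy
$$g:=f_+f_-=\frac b{2s},\qquad b=1+\sum_j\frac{2\kappa_j\psi_j^2}{s^2-\kappa_j^2},\qquad V=4\sum_j\kappa_j\psi_j^2.\tag{5}$$
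For imaginary $s$, the function $b$ is the squared modulus of a Jost solution, so $b\ge0$ there.

**Uniform bounds.** Let $V\in\mathcal S$. Taking $s=0$ gives $2\sum\psi_j^2/\kappa_j\le1$, and hence $0\le V\le2$. The eigenvalue equation gives $\psi_j'(x)^2\lesssim\int_x^{x+1}\psi_j^2$, so $\sum\kappa_j\psi_j'^2\lesssim1$. By differentiating the last formula in (5), we see that each derivative of $V$ is bounded uniformly on $\mathcal S$. In particular, the coefficients of (4) are bounded for $|z|\le20$. Solutions of (4) with such $z$ therefore satisfy
$$|\mathbf f(x,t)|\asymp|\mathbf f(\tilde x,\tilde t)|\quad\text{if }|x-\tilde x|+|t-\tilde t|\le2,\qquad|\mathbf f(x,t)|^2\asymp\int_I|f(\cdot,t)|^2,\tag{6}$$
where $I$ is any closed unit interval containing $x$.

**Weyl functions.** For $\operatorname{Im}z>0$, put
$$m_\pm=\pm f_\pm'/f_\pm,\qquad M_+=\int_x^\infty|f_+|^2,\qquad M_-=\int_{-\infty}^x|f_-|^2.$$
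Integrating $(\operatorname{Im}\bar ff')'=-\operatorname{Im}z\,|f|^2$ gives
$$|f_\pm|^2\operatorname{Im}m_\pm=M_\pm\operatorname{Im}z.\tag{7}$$
Thus $m_\pm$ are Herglotz functions of $z$. Since $g=-1/(m_++m_-)$, we have
$$|g|\operatorname{Im}m_\pm\le1,\qquad M_+M_-\le(2\operatorname{Im}z)^{-2}.\tag{8}$$

**Large energies.** For $|s|\ge3$, (5) gives $|b-1|\le1/8$, and both $b-1$ and $b'$ are $O(|s|^{-2})$. The function
$$n(s)=\frac{b'}{2b}-\frac sb=-s+\frac V{2s}+\frac{V'}{4s^2}+O(|s|^{-3})\tag{9}$$
is holomorphic on $|s|\ge3$. For $\operatorname{Re}s>0$ we have $f_\pm'/f_\pm=n(\pm s)$. Moreover, if $\operatorname{Re}s>0$, $|s|\ge3$ and $0<\kappa\le1$, then
$$\Big|\operatorname{Re}\frac1{s(s^2-\kappa^2)}\Big|\le\frac{3|s|^2+1}{(|s|^2-1)^2}\operatorname{Re}\frac1s\le\frac7{16}\operatorname{Re}\frac1s.$$
Since $\sum2\kappa_j\psi_j^2\le1$, it follows that $\operatorname{Re}(b/s)\asymp\operatorname{Re}(1/s)$. Hence $\operatorname{Re}(s/b)\asymp\operatorname{Re}s$. Integrating (9) in space, we obtain
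$$e^{-Cr\operatorname{Re}s}\lesssim\frac{|f_\pm(x\pm r)|}{|f_\pm(x)|}\lesssim e^{-cr\operatorname{Re}s},\qquad r\ge0.\tag{10}$$

### A.2 HERGLOTZ FUNCTIONS

**Lemma 1.** *Let $\varphi$ be a Herglotz function with $|\varphi(E_0+ir)|\le1$, where $E_0\in\mathbb R$ and $r>0$. For $|E-E_0|\le4r$ and $0<v\le4r$,*
$$|\varphi(E+iv)|\lesssim\frac rv,\qquad\int_{E_0-4r}^{E_0+4r}|\varphi(E+iv)|\,\mathrm dE\lesssim r\log\Big(2+\frac rv\Big).$$

*Proof.* Rescale so that $E_0+ir=i$. The Herglotz representation reads
$$\varphi(z)=\alpha+\int_{\mathbb R\cup\{\infty\}}\Big(z+\frac{1+z^2}{u-z}\Big)\mathrm d\sigma(u),$$
with $\alpha$ real and $\sigma\ge0$. Evaluating at $z=i$ shows that $|\alpha|$ and the mass of $\sigma$ are at most $1$. For bounded $z$ the integrand is $O(1+|u-z|^{-1})$, which gives both bounds. ∎

## B SAMPLING ON A FIXED GRID

Let $V_1,V_2\in\mathcal S$ and $w=V_1-V_2$. In this appendix the time is fixed. Define
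$$w^\sharp(y)=\sup_{u\in\mathbb R}\,(1+|y-u|)^{-d}|w(u)|.$$

**Lemma 2.** *For $|s|\ge4$ we have $|n_1(y,s)-n_2(y,s)|\lesssim w^\sharp(y)$. Consequently, $|w'(y)|\lesssim w^\sharp(y)$.*

*Proof.* Put $\delta=n_1-n_2$. Let $|s|=3$ and $\operatorname{Re}s>0$, and let $P$ be the product of the solutions $f_+$ for $V_1$ and $V_2$. Then $(\delta P)'=-wP$. By (10),
$$|\delta(y,s)|\le\int_y^\infty|w(u)|\frac{|P(u)|}{|P(y)|}\,\mathrm du\lesssim w^\sharp(y)\,|\operatorname{Re}s|^{-d-1}.$$
Using $f_-$ gives the same bound for $\operatorname{Re}s<0$.

On $|s|=3$ we have $|1+9s^{-2}|=\frac23|\operatorname{Re}s|$. Hence $(1+9s^{-2})^{d+1}\delta(y,s)$ is $O(w^\sharp(y))$ on this circle. It is holomorphic outside the circle and vanishes at infinity. The maximum principle proves the first claim. By (9), the coefficient of $s^{-2}$ in $\delta$ is $w'/4$, so Cauchy's estimate proves the second. ∎

**Lemma 3.** *There is $h_d>0$ such that, for $0<h\le h_d$ and every weight $\omega$ of the form given in Theorem 1,*
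$$\|\omega w\|_\infty\le2^{d+1}\sup_k\omega(kh)|w(kh)|.$$

*Proof.* The weight satisfies $\omega(y)\le\omega(u)(1+|y-u|)^d$. Lemma 2 therefore gives $\|\omega w'\|_\infty\le C\|\omega w\|_\infty$. For $h\le1$, comparison of each point with its nearest node yields
$$\|\omega w\|_\infty\le2^d\sup_k\omega(kh)|w(kh)|+2^dCh\,\|\omega w\|_\infty.$$
The last term is absorbed when $h$ is small. ∎

## C SPECTRAL CHARACTERISTICS

Fix $V\in\mathcal S$ and a point $(x,t)$ with $t\ge0$, and put $T=2+t$. Let $Y(y,z)$ be the transfer matrix of (4) from $(y,0)$ to $(x,t)$. It is independent of the path, entire in $z$, real for real $z$, and has determinant one. It satisfies $\partial_yY=-Y\,\mathsf U(y,0,z)$.

Let $z_0=E+i\eta$ with $|z_0|\le17$ and $\eta\ge1/T$. Normalize the solutions $f_\pm$ at $z_0$ by
$$W(\mathbf f_+,\mathbf f_-)=1,\qquad|f_+(x,t)|=|f_-(x,t)|.\tag{11}$$
Set
$$\Psi=(\mathbf f_+,\mathbf f_-),\qquad p=\Psi\Psi^*,\qquad\Delta=M_--M_+.$$
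At each time $\tau$, the function $\Delta(\cdot,\tau)$ increases from $-\infty$ to $+\infty$, with derivative $p_{11}>0$. Its zero $\gamma(\tau)$ is the spectral characteristic. We call $y(z_0)=\gamma(0)$ its *foot*. By (7), (8) and (11),
$$M_\pm\le1/\eta\qquad\text{on }\gamma\text{ and at }(x,t).\tag{12}$$
We also record that
$$\Psi^{-1}e_2=(-f_-,f_+)^\top,\qquad\|\Psi^{-1}e_2e_1^\top\Psi\|=p_{11}.\tag{13}$$

**Lemma 4 (Transport).** *The foot $y=y(z_0)$ satisfies $|y-x|\le C_0T$. For $|z-z_0|\le2\eta$,*
$$\big\|\Psi(x,t)^{-1}\,Y(y,z)\,\Psi(y,0)-I\big\|\le e^{CT|z-z_0|}-1.\tag{14}$$

*Proof.* **Velocity.** For any solution of (4) at $z_0$, direct differentiation gives
$$\partial_t\operatorname{Im}(\bar ff')=-\eta\big(4|f'|^2+(8E+2V)|f|^2\big).$$
By (7), $\partial_t\Delta=4p_{22}+(8E+2V)p_{11}$. Hence
$$\dot\gamma=-4\varrho^2-8E-2V,\qquad\varrho=(p_{22}/p_{11})^{1/2}.\tag{15}$$

**Displacement.** Let $q$ be the value of $\operatorname{tr}p$ at $(\gamma(\tau),\tau)$. By (6), $\pm\Delta(\gamma(\tau)\pm1,\tau)\gtrsim q$, and $|\partial_t\Delta|\lesssim q$ within distance one in space and time. Thus $\gamma$ moves by at most one during a time interval of small absolute length. It follows that $|\gamma(t)-\gamma(0)|\lesssim T$. Integrating (15) and applying the Cauchy–Schwarz inequality, we obtain
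$$\int_0^t\varrho\,\mathrm d\tau\lesssim T.\tag{16}$$

Let $J$ be the segment between $\gamma(t)$ and $x$ at time $t$. By (12),
$$\int_Jp_{11}=|\Delta(x,t)|\le1/\eta\le T.\tag{17}$$
Since $\det p=1$, we have $\operatorname{tr}p\ge2$. By (6), every unit interval contributes at least a positive constant to this integral. Hence $|J|\lesssim T$, which proves the first claim.

**Cancellation.** Along $\gamma$, solutions of (4) evolve with generator $\mathsf A(z)=\mathsf P+\dot\gamma\,\mathsf U$. By (4) and (15),
$$\mathsf A(z)-\mathsf A(z_0)=4(z-z_0)\big[B-(z-\bar z_0)e_2e_1^\top\big],\qquad B=\begin{pmatrix}0&1\\\varrho^2&0\end{pmatrix}.$$
By (7), $\operatorname{Im}p_{12}=\eta\Delta$, so $p$ is real and symmetric on $\gamma$. Matrix multiplication then gives $BpB^\top=\varrho^2p$. Equivalently,
$$(\Psi^{-1}B\Psi)(\Psi^{-1}B\Psi)^*=\varrho^2I.$$
Thus $\|\Psi^{-1}B\Psi\|=\varrho$, however badly conditioned $\Psi$ may be. By (6) and (12), $p_{11}\lesssim1/\eta$ on $\gamma$. Using (13) and $|z-\bar z_0|\le4\eta$, we conclude that
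$$\|\Psi^{-1}(\mathsf A(z)-\mathsf A(z_0))\Psi\|\lesssim|z-z_0|(\varrho+1)\qquad\text{on }\gamma.$$
On $J$, (13) gives $\|\Psi^{-1}(\mathsf U(z)-\mathsf U(z_0))\Psi\|=|z-z_0|\,p_{11}$.

If $\mathbf f$ solves (4) at $z$, these conjugated matrices generate the evolution of $\Psi^{-1}\mathbf f$ along $\gamma$ and then along $J$. By (16) and (17), the integral of their norms is $O(T|z-z_0|)$. Grönwall's inequality gives (14). ∎

**Lemma 5 (Regularity of the foot).** *The foot is a smooth function of $z_0$, and*
$$|\nabla y(z_0)|\;p_{11}(y(z_0),0)\lesssim T/\eta.$$

*Proof.* Let $r_\pm(y,z)=f_\pm(x,t,z)/f_\pm(y,0,z)$. By (7) and (11), the foot is the zero in $y$ of
$$\Xi(y,z)=\log\frac{\operatorname{Im}m_-(y,0,z)}{\operatorname{Im}m_+(y,0,z)}+2\log\Big|\frac{r_+(y,z)}{r_-(y,z)}\Big|.$$
Indeed, $\Xi(y,z_0)=\log(M_-/M_+)(y,0)$. At the foot, (12) gives $\partial_y\Xi=p_{11}/M_+\ge\eta\,p_{11}$. By the implicit function theorem, it suffices to prove that $|\nabla_z\Xi|\lesssim T$ there.

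Fix $y=y(z_0)$ and let $z\to z_0$. The Schwarz–Pick inequality gives
$$|m_\pm(z)-m_\pm(z_0)|\lesssim\operatorname{Im}m_\pm(z_0)\,|z-z_0|/\eta.$$
Hence the gradient of the first term of $\Xi$ is $O(1/\eta)=O(T)$.

For the second term, let $f_\pm$ and $\Psi$ be taken at $z_0$. At each of the points $(y,0)$ and $(x,t)$, (13) gives
$$\Psi^{-1}\begin{pmatrix}f_+\\f_+m_+(z)\end{pmatrix}=e_1+\big(m_+(z)-m_+(z_0)\big)\begin{pmatrix}-g\\f_+^2\end{pmatrix}=e_1+O(T|z-z_0|).$$
Here we used $|g|\operatorname{Im}m_+\le1$ and $|f_+|^2\operatorname{Im}m_+=\eta M_+\le1$. The matrix $Y(y,z)$ maps $(1,m_+(y,0,z))^\top$ to $r_+(y,z)\,(1,m_+(x,t,z))^\top$. By (14), therefore,
$$r_+(y,z)/r_+(y,z_0)=1+O(T|z-z_0|).$$
The same argument applies to $r_-$. ∎

## D THE FORECASTING BOUND

Keep $(x,t)$ and $T$ as in Appendix C. Let $V_1,V_2\in\mathcal S$, with transfer matrices $Y_1,Y_2$. The foot, the matrix $\Psi$ and the functions $m_\pm$ always refer to $V_1$.

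### D.1 PRELIMINARY RESULTS

On the disc $\mathbb D=\{|z|\le16\}$, with area measure $\mathrm dA$, define
$$\eta_z=\max(|\operatorname{Im}z|,1/T),\qquad z^\circ=\operatorname{Re}z+i\eta_z,\qquad y(z)=y(z^\circ).$$
The map $z\mapsto z^\circ$ is $1$-Lipschitz, so $y$ is Lipschitz on $\mathbb D$. For almost every $z$, put
$$a(z)=|\bar\partial y(z)|^{1/2}\,Y_1(y(z),z)\,e_2.$$

If $\operatorname{Im}z\ge0$, then $|z-z^\circ|\le1/T$. Lemmas 4 and 5, together with (13), give
$$a(z)=\beta_+\mathbf f_+(x,t,z^\circ)+\beta_-\mathbf f_-(x,t,z^\circ),\qquad|\beta_\pm|^2\lesssim T/\eta_z,\tag{18}$$
where $|f_\pm(x,t,z^\circ)|^2=|g(x,t,z^\circ)|$. In the lower half-disc, $a(z)=\overline{a(\bar z)}$.

**Lemma 6.** *Let $A=T^{1/2}\log T$.*

1. *For $K$ in the Hardy space $H^2(\mathbb D)$, we have $\|K\,|a|\,\|_{L^2(\mathbb D)}\lesssim A\,\|K\|_{L^2(\partial\mathbb D)}$.*
2. *The integral operator with kernel $|W(a(\zeta),a(z))|/|z-\zeta|$ has norm $O(T\log^3T)$ on $L^2(\mathbb D)$.*
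3. *For $z\in\partial\mathbb D$, we have $\|Y_1(y(z),z)\|\lesssim1$.*

*Proof.* **Adapted norms.** Evaluate $m_\pm$ at $(x,t)$. For a base point $\zeta_0$ in the upper half-plane, set
$$c=\operatorname{Re}m_+(\zeta_0),\qquad\rho=|m_+(\zeta_0)+m_-(\zeta_0)|,\qquad|\xi|_{\zeta_0}^2=\rho|\xi_1|^2+\rho^{-1}|\xi_2-c\xi_1|^2.$$
This norm is invariant under complex conjugation, and
$$|W(\xi,\chi)|\le|\xi|_{\zeta_0}|\chi|_{\zeta_0}.\tag{19}$$
The functions $\mu_\pm=(m_\pm\mp c)/\rho$ are Herglotz. At $\zeta_0$ they satisfy $|\mu_\pm|\le1$ and $|\mu_++\mu_-|=1$. Hence
$$\varphi_1=\mu_++\mu_-,\qquad\varphi_2=-\frac1{\mu_++\mu_-},\qquad\varphi_3=\frac1{1/\mu_++1/\mu_-}$$
are Herglotz functions of modulus at most one at $\zeta_0$. When $|f_\pm|^2=|g|$,
$$|\mathbf f_+|_{\zeta_0}^2+|\mathbf f_-|_{\zeta_0}^2=\frac{2+|\mu_+|^2+|\mu_-|^2}{|\mu_++\mu_-|}\le2\sum_{j=1}^3|\varphi_j|.$$
By (18),
$$|a(z)|_{\zeta_0}^2\lesssim\frac T{\eta_z}\sum_{j=1}^3|\varphi_j(z^\circ)|.\tag{20}$$

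For $\zeta_0=E_0+ir$ with $r\le32$, let $Q(\zeta_0)=\{z\in\mathbb D:|\operatorname{Re}z-E_0|\le3r,\ \eta_z\le4r\}$. We integrate (20) horizontally using Lemma 1, and then vertically. Each integration contributes one logarithm:
$$\int_{Q(\zeta_0)}|a(z)|_{\zeta_0}^2\,\mathrm dA\lesssim r\,T\log^2T.\tag{21}$$

**Proof of 1.** For $\zeta_0=16i$, (9) gives $|c|\lesssim1$ and $\rho\asymp1$. By (21), the measure $|a|^2\mathrm dA$ has total mass $O(A^2)$. For $|z|\ge10$, the vectors $\mathbf f_\pm$ in (18) are bounded, by (5) and (9). Thus $|a|^2\lesssim T/\eta_z$ there. A disc of radius $r\le6$ centered on $\partial\mathbb D$ therefore has measure $O(rT\log T)$. It follows that every disc of radius $r$ centered on $\partial\mathbb D$ has measure $O(rA^2)$. Carleson's embedding theorem (Garnett, 1981, Chapter II) states that this condition implies the claim.

**Proof of 2.** First consider pairs with $|z-\zeta|<\frac12\max(\eta_z,\eta_\zeta)$. For these, $\eta_z\asymp\eta_\zeta$. Apply (19), (20) and the pointwise bound of Lemma 1 with $\zeta_0=z^\circ$. The kernel is then $O(T\eta_z^{-1}|z-\zeta|^{-1})$. By Schur's test, this part has norm $O(T)$.

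Split the remaining pairs according to $r\le|z-\zeta|<2r$, where $r$ is dyadic and $1/(4T)\le r\le32$. Here $\eta_z,\eta_\zeta\le4r$, so both points lie in one box $Q(\zeta_j)$ with $\zeta_j=jr+ir$, $j\in\mathbb Z$. By (19), this part of the kernel is at most
$$r^{-1}\sum_ju_j(z)u_j(\zeta),\qquad u_j=\mathbb 1_{Q(\zeta_j)}\,|a|_{\zeta_j}.$$
The boxes have bounded overlap, so (21) bounds the operator norm by $O(T\log^2T)$. There are $O(\log T)$ values of $r$.

**Proof of 3.** We may assume $\operatorname{Im}z\ge0$. By (14), it suffices to bound $\Psi(x,t)$ and $\Psi(y(z),0)$ at the energy $z^\circ=-s^2$, since both have determinant one. At this energy $|g|\asymp1$ and $|m_\pm|\lesssim1$ everywhere. It is therefore enough to show that $|f_+|\asymp|f_-|$ at both points. At $(x,t)$ this is (11). At the foot, $M_+=M_-$, and (10) gives $M_\pm\asymp|f_\pm|^2/\operatorname{Re}s$. ∎

### D.2 MAIN RESULTS

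*Proof of Theorem 1.* Let $V_1,V_2\in\mathcal S$, $w=V_1-V_2$ and $\varepsilon=\|\omega\,w(\cdot,0)\|_\infty$, where $\omega$ is defined with the constant $C_0$ of Lemma 4. We first prove
$$|w(x,t)|\lesssim\varepsilon\Lambda(t).\tag{22}$$
Since $|w|\le2$, we may assume that $\varepsilon\Lambda(t)$ is smaller than a constant of our choice. By the definition of $\omega$ and Lemma 2,
$$|w(y,0)|\le\varepsilon,\qquad|(n_1-n_2)(y,0,s)|\lesssim\varepsilon\qquad\text{for }|y-x|\le C_0T,\ |s|=4.\tag{23}$$

**Step 1: The interior function.** Define a Lipschitz row vector on $\mathbb D$ by
$$R_{\rm in}(z)=e_1^\top\,Y_2(y(z),z)\,Y_1(y(z),z)^{-1}.$$
We have $\partial_y(Y_2Y_1^{-1})=-w(y,0)\,Y_2e_2e_1^\top Y_1^{-1}$, and $e_1^\top Y_1^{-1}\xi=W(\xi,Y_1e_2)$ for $\xi\in\mathbb C^2$. The transfer matrices are entire in $z$ for fixed $y$. The chain rule therefore gives
$$(\bar\partial R_{\rm in})\,\xi=\alpha\,F\,W(\xi,a),\qquad F=R_{\rm in}\,a,\tag{24}$$
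where $\alpha=-w(y(z),0)\,\bar\partial y/|\bar\partial y|$, with $\alpha=0$ where $\bar\partial y=0$. By Lemma 4 and (23), $|\alpha|\le\varepsilon$. The scalar function $F$ is bounded, so it belongs to $L^2(\mathbb D)$.

**Step 2: The exterior function.** For $|s|\ge3$, $z=-s^2$ and $i=1,2$, put
$$\Phi_i=\begin{pmatrix}1&1\\n_i(s)&n_i(-s)\end{pmatrix},\qquad\theta_i(s)=n_i(s)\,\mathrm dx+\big(V_i'+(4z-2V_i)\,n_i(s)\big)\,\mathrm dt.$$
For $\operatorname{Re}s>0$, the form $\theta_i(\pm s)$ is $\mathrm d\log f_\pm$ for the solution $V_i$. By analytic continuation, these forms are closed for all $|s|\ge3$, and
$$Y_i(y,z)=\Phi_i(x,t)\,E_i(y)\,\Phi_i(y,0)^{-1},\qquad E_i(y)=\operatorname{diag}\Big(\exp\int_{(y,0)}^{(x,t)}\theta_i(\pm s)\Big).\tag{25}$$
Define
$$\phi(y,s)=\int_{(y,0)}^{(x,t)}(\theta_2-\theta_1)(s),\qquad D(y)=\operatorname{diag}\big(e^{\phi(y,\pm s)}\big),$$
so that $E_2=DE_1$. Set
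$$R_{\rm out}=e_1^\top\,\Phi_2(x,t)\,D(x)\,\Phi_1(x,t)^{-1}.$$

By (9), the $\mathrm dt$ coefficient of $\theta_i$ is $4s^3+O(|s|^{-1})$. Hence $\phi(x,s)=\phi_1s^{-1}+\phi_2s^{-2}+\cdots$. Also $\theta_i(s)+\theta_i(-s)=\mathrm d\log b_i$, and $b_i=1+V_i/(2s^2)+\cdots$. Comparing coefficients gives
$$w(x,t)-w(x,0)=-4\phi_2.\tag{26}$$
Write $D_\pm=e^{\phi(x,\pm s)}$. Inverting $\Phi_1$, we find
$$R_{\rm out}=\Big(\frac{D_++D_-}2+\frac{b_1'}{4s}(D_+-D_-),\ \ \frac{b_1}{2s}(D_--D_+)\Big),$$
with $b_1$ evaluated at $(x,t)$. This expression is even in $s$. It is therefore a holomorphic function of $z$ on $|z|\ge16$, with Laurent expansion
$$R_{\rm out}=e_1^\top+z^{-1}\big(-\phi_2-\tfrac12\phi_1^2,\ \phi_1\big)+\cdots.\tag{27}$$

**Step 3: The jump.** Let $z\in\partial\mathbb D$ and $y=y(z)$. By (25), $R_{\rm in}=R_{\rm out}G$, where
$$G=\Phi_1(x,t)\,D(x)^{-1}D(y)\,E_1(y)\,\big[\Phi_2(y,0)^{-1}\Phi_1(y,0)\big]\,E_1(y)^{-1}\,\Phi_1(x,t)^{-1}.$$
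The matrices $\Phi_i^{\pm1}$ are bounded for $|s|=4$. So are $E_1(y)^{\pm1}$, by (25) and Lemma 6(3). By (23), the bracket is $I+O(\varepsilon)$, and
$$\phi(y,s)-\phi(x,s)=\int_y^x(n_2-n_1)(u,0,s)\,\mathrm du=O(\varepsilon T).$$
Hence
$$\|G-I\|\lesssim\varepsilon T\qquad\text{on }\partial\mathbb D.\tag{28}$$

**Step 4: The integral equation.** Write $\|\cdot\|_\partial$ and $\|\cdot\|_{\mathbb D}$ for the $L^2$ norms on the circle and on the disc. The Cauchy transform
$$\mathcal C(\zeta)=-\frac1\pi\int_{\mathbb D}\frac{\bar\partial R_{\rm in}(z)}{z-\zeta}\,\mathrm dA(z)$$
is continuous on $\mathbb C$, holomorphic outside $\mathbb D$, and vanishes at infinity. Inside $\mathbb D$ it satisfies $\bar\partial\mathcal C=\bar\partial R_{\rm in}$.

To estimate $\|\mathcal C\|_\partial$, pair $\mathcal C$ with $v\in L^2(\partial\mathbb D)$. The function $z\mapsto\oint v(\zeta)(z-\zeta)^{-1}\mathrm d\zeta$ has $H^2(\mathbb D)$ norm $O(\|v\|_\partial)$. Thus (24) and Lemma 6(1) give
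$$\|\mathcal C\|_\partial\lesssim\varepsilon A\,\|F\|_{\mathbb D}.\tag{29}$$
Taking $\xi=a(\zeta)$ in (24) and using Lemma 6(2), we also obtain
$$\|\mathcal C\,a\|_{\mathbb D}\lesssim\varepsilon\Lambda(t)\,\|F\|_{\mathbb D}.\tag{30}$$

Let $K_{\rm in}=R_{\rm in}-\mathcal C-e_1^\top$ and $K_{\rm out}=R_{\rm out}-\mathcal C-e_1^\top$. Both are continuous up to the circle. The first is holomorphic inside it. The second is holomorphic outside it and vanishes at infinity. Their boundary values are therefore orthogonal in $L^2(\partial\mathbb D)$. Their difference is
$$K_{\rm in}-K_{\rm out}=(e_1^\top+\mathcal C+K_{\rm out})(G-I).$$
Since $\varepsilon T$ is small, (28) yields
$$\|K_{\rm in}\|_\partial+\|K_{\rm out}\|_\partial\lesssim\varepsilon T\,(1+\|\mathcal C\|_\partial).\tag{31}$$

Now $F=(e_1^\top+K_{\rm in})\,a+\mathcal C\,a$. Lemma 6(1) and (29)–(31) give
$$\|F\|_{\mathbb D}\lesssim A+\big(\varepsilon^2TA^2+\varepsilon\Lambda(t)\big)\|F\|_{\mathbb D}.$$
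Since $\varepsilon^2TA^2\lesssim(\varepsilon\Lambda(t))^2$, the last term can be absorbed. Thus $\|F\|_{\mathbb D}\lesssim A$. By (29) and (31),
$$\|R_{\rm out}-e_1^\top\|_\partial\lesssim\varepsilon A^2+\varepsilon T\lesssim\varepsilon\Lambda(t).$$
Cauchy's formula and (27) now bound both $|\phi_1|$ and $|\phi_2+\frac12\phi_1^2|$ by $O(\varepsilon\Lambda(t))$. Hence $|\phi_2|\lesssim\varepsilon\Lambda(t)$, and (26) proves (22).

**Step 5: Conclusion.** Lemma 3 turns (22) into (3), for $V_1,V_2\in\mathcal S$ and $t\ge0$. Negative times follow from the symmetry $V(x,t)\mapsto V(-x,-t)$, which preserves $\mathcal S$. Both sides of (3) are continuous under locally uniform convergence, because $|w|\le2$ and $\omega$ vanishes at infinity. Hence (3) holds on $\mathcal G$. Taking $d=1$ and $h_0=h_1$, and using $\omega\le1$, gives (2). ∎

*Proof of Proposition 2.* For a real Schwartz function $V$, let $-\kappa_j(V)^2$ be the negative eigenvalues of $-\partial_x^2-V$. The trace formula of Zakharov & Faddeev (1971) for the KdV energy implies
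$$\mathcal E(V):=\int(V'^2-2V^3)\,\mathrm dx+\frac{64}5\sum_j\kappa_j(V)^5\ge0,$$
with equality for multi-solitons.

The sum $\sum_j\kappa_j^5$ is convex in $V$. Indeed, it is a positive superposition of the quantities $\sum_j(\kappa_j^2-r)_+$ with $r>0$. By the variational principle, each of these is a supremum of affine functions of $V$.

Put $U=(V_1+V_2)/2$, so that $U\le2$. Then
$$0\ge\mathcal E(V_1)+\mathcal E(V_2)-2\mathcal E(U)\ge\tfrac12\|w'\|_2^2-3\int Uw^2\ge\tfrac12\|w'\|_2^2-6\|w\|_2^2.$$
This is the first claim.

At time zero, let $\tilde w$ equal $w(kh)$ on the cell of length $h$ centered at $kh$. Wirtinger's inequality on each half-cell gives
$$\|w-\tilde w\|_2\le\frac h\pi\|w'\|_2\le\frac{\sqrt{12}\,h}\pi\|w\|_2.$$
Thus $\|w\|_2\le(1-\sqrt{12}\,h/\pi)^{-1}\|\tilde w\|_2$, where $\|\tilde w\|_2^2=h\sum_kw(kh)^2$. Finally, $\|w\|_\infty^2\le\|w\|_2\|w'\|_2\le\sqrt{12}\,\|w\|_2^2$, and (22) with $d=1$ completes the proof. ∎
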